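# The Price of Rank One in Feature Manipulation Attacks Against Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how much an attacker of least squares regression loses when its modification of the feature matrix must have rank one. We first prove that it loses nothing under a nuclear norm budget: for every budget below the smallest singular value of the feature matrix, every locally optimal attack on a coefficient has rank one. It follows that a rank-one attack can reach any level of damage with at most $\sqrt2$ times the Frobenius budget of an unrestricted attack. We obtain the sharp factor for every unitarily invariant norm. We then give the two attackers the same Schatten $p$-norm budget and find a threshold at the Frobenius norm. For $p\le2$, a rank-one attack always causes at least one third of the optimal damage, and for $p=2$ this fraction cannot be raised above one half. For every $p>2$, no positive fraction can be guaranteed.

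**Index Terms.** Linear regression, adversarial robustness, rank-one modification, nuclear norm, backward error.

## I. Introduction

The coefficients of a linear regression are often read as evidence about which variables matter and in which direction. An adversary who can edit the features before the model is fitted can alter this evidence. Attacks on training data are usually posed as bi-level optimization problems [2], [3], which are non-convex even for ordinary least squares.

Li, Lai and Cui [1] proposed restricting the modification of the feature matrix to have rank one. This model includes editing one entry, one sample or one feature, and it makes the attacked coefficient an explicit function of two vectors. A robustness guarantee in this model, however, does not by itself say anything about modifications of higher rank.

Our goal is to determine what the restriction costs. We measure the cost in two ways: the extra budget needed to cause the same damage, and the damage lost at the same budget.

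We first consider a nuclear norm budget. The extreme points of the feasible set have rank one, but the objective is not convex, so the optimum need not be an extreme point a priori. We show that it always is. At a stationary point of rank two, the Hessian of the objective along the face of the ball has trace zero, and the degenerate case can be ruled out. As a consequence, the extra budget needed under the Schatten $p$-norm is a factor of at most $2^{1-1/p}$, which is sharp.

We next compare the attackers at the same budget. The first result does not settle this, because enlarging the budget may allow the attacker to make the feature matrix singular. We show that the change of the coefficient vector caused by any attack is the sum of the changes caused by three rank-one attacks with the same Frobenius budget.

Finally, we construct datasets with three samples and two features on which rank-one attacks can only about halve a coefficient. With the same budget, a Frobenius attack can nearly erase it. A Schatten $p$-norm attack with $p>2$ can make it arbitrarily negative.

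Our study is related to the perturbation theory of least squares. First-order sensitivities are well understood [5], [6]. In particular, Grcar [5] showed that the relevant gradient has rank at most two and computed its norms. This gives our constants $2^{1-1/p}$ in the limit of vanishing budget, whereas our results hold for finite budgets. The closest non-asymptotic work concerns backward error, the cost of making one prescribed vector the least squares solution. Stewart [7] gave two rank-one modifications that do this, and Waldén, Karlson and Sun [8] found the optimal one in the Frobenius norm, which has rank at most two. Other formulas for the optimum appear in [9], [11]. The simple rank-one modifications can be more expensive than the optimum by a factor that depends on the condition number [10]. Our attacker prescribes only one linear function of the solution, and our factors do not depend on the data. Rank-one and unrestricted attacks on subspace learning are analyzed in [4].

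The paper is organized as follows. Section II treats the nuclear norm and the extra budget. Section III treats equal budgets. Section IV gives the examples that prove the lower bounds, and Section V concludes.

## II. Attacking with a Nuclear Norm Budget

### A. Problem formulation

Let $X\in\mathbb R^{n\times m}$ have singular values $\sigma_1\ge\dots\ge\sigma_m>0$, and let $y\ne0$ be the response vector. A modification $\Delta$ for which $X+\Delta$ has full column rank produces the coefficients $\beta(\Delta)=(X+\Delta)^\dagger y$. We write $\beta_0=\beta(0)$. For a fixed $e\neq0$, the *damage* is
$$f(\Delta)=e^\top(\beta(\Delta)-\beta_0).$$
When $\pm e$ is a coordinate vector, maximizing $f$ is the attack on one coefficient studied in [1].

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The Schatten $p$-norm is the $\ell_p$ norm of the singular values. Let $N$ be a unitarily invariant norm, normalized so that $N(cd^\top)=\|c\|\|d\|$. For $0<\eta<\sigma_m$, define
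$$D_N(\eta)=\max_{N(\Delta)\le\eta}f(\Delta),\qquad D_{\rm r}(\eta)=\max_{\|c\|\|d\|\le\eta}f(cd^\top).$$
The second quantity is the value of the rank-one problem of [1].

### B. Optimality of rank-one attacks

We start by expanding the objective at a feasible point $\Delta$. Let
$$Z=X+\Delta,\quad A=(Z^\top Z)^{-1},\quad \beta=\beta(\Delta),\quad s=y-Z\beta,\quad z=Ae.$$
Since $Z^\top s=0$, the normal equations give
$$(Z+E)^\top(Z+E)\,(\beta(\Delta+E)-\beta)=E^\top s-Z^\top E\beta-E^\top E\beta .$$
Hence $f(\Delta+E)=f(\Delta)+\langle G,E\rangle+Q(E)+O(\|E\|^3)$, where
$$G=sz^\top-Zz\beta^\top, \tag{1}$$
$$Q(E)=-(Ez)^\top E\beta-(E^\top Zz+Z^\top Ez)^\top A\,(E^\top s-Z^\top E\beta). \tag{2}$$
The vectors $s$ and $Zz\ne0$ are orthogonal. Thus $G=0$ would force $s=0$ and $\beta=0$, and so $y=0$. Therefore $G\ne0$, and in particular $D_{\rm r}(\eta)>0$.

**Theorem 1.** *Let $0<\eta<\sigma_m$. Every local maximizer of $f$ on $\{\Delta:\|\Delta\|_*\le\eta\}$ has rank one. In particular, the maximum equals $D_{\rm r}(\eta)$.*

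*Proof.* Let $\Delta$ be a local maximizer.

*Step 1: first-order conditions.* The ball is convex, so $\Delta$ maximizes $\langle G,\cdot\rangle$ over it. Thus $\langle G,\Delta\rangle=\eta\gamma$, where $\gamma=\|G\|>0$. It follows that $\|\Delta\|_*=\eta$, and that each singular pair $(c_i,d_i)$ of $\Delta$ with a positive singular value satisfies $Gd_i=\gamma c_i$ and $G^\top c_i=\gamma d_i$. By (1), the rank of $\Delta$ is one or two. Suppose that it is two. Then $G=\gamma(c_1d_1^\top+c_2d_2^\top)$ and $s\neq0$.

The vectors $u_1=s/\|s\|$ and $u_2=-Zz/\|Zz\|$ form an orthonormal basis of the range of $G$. Hence the vectors $v_i=G^\top u_i/\gamma$ are orthonormal too. With $U=[u_1,u_2]$ and $V=[v_1,v_2]$, we have
$$G=\gamma UV^\top,\qquad \Delta=UMV^\top,\qquad M=M^\top\succ0 .$$
By (1), $\gamma v_1=\|s\|z$ and $\gamma v_2=\|Zz\|\beta$. After multiplying $y$ and $e$ by positive numbers, we may therefore assume
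$$z=v_1,\qquad \beta=v_2,\qquad s=\gamma u_1,\qquad Zv_1=-\gamma u_2 .$$
Put $w=Z^\top u_2$. Then $Z^\top u_1=0$, $Aw=-v_1/\gamma$ and $w^\top v_1=-\gamma$. For $E=u_1h_1^\top+u_2h_2^\top$, formula (2) becomes
$$Q(E)=-\sum_{i=1}^2(h_i^\top v_1)(h_i^\top v_2)+\big(\gamma h_2-(h_2^\top v_1)w\big)^\top A\big(\gamma h_1-(h_2^\top v_2)w\big). \tag{3}$$

*Step 2: the Hessian along the face.* Let
$$E_1=u_1v_1^\top-u_2v_2^\top,\qquad E_2=u_1v_2^\top+u_2v_1^\top .$$
Adding a small combination of these to $\Delta$ keeps $M$ symmetric and positive definite and preserves its trace. It therefore preserves the nuclear norm. Since $\langle G,E_i\rangle=0$, local optimality gives $Q(E_1)\le0$ and $Q(E_2)\le0$. On the other hand, (3) gives
$$Q(E_1)=-\gamma^2v_1^\top Av_2,\qquad Q(E_2)=\gamma^2v_1^\top Av_2 .$$
Hence $Q(E_1)=Q(E_2)=0$.

*Step 3: mixed derivatives.* Consider the linear form $\ell(E)=Q(E_2+E)-Q(E_2)-Q(E)$. From (3),
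$$\ell(u_1h_1^\top+u_2h_2^\top)=h_1^\top(\gamma^2Av_1)+h_2^\top(v_2+\gamma^2Av_2).$$
In other words, $\ell(UK)=\langle H,K\rangle$ for all $K\in\mathbb R^{2\times m}$, where
$$H=[\,\gamma^2Av_1,\ \ v_2+\gamma^2Av_2\,]^\top .$$
Let $\Omega$ be any skew-symmetric $m\times m$ matrix. Both families
$$\Delta+tE_2+\tau E_1\qquad\text{and}\qquad(\Delta+tE_2)\exp(\tau\Omega)$$
are feasible for small $(t,\tau)$. Along each family, the Hessian of $f$ at the origin is negative semidefinite, and its $(t,t)$ entry is $2Q(E_2)=0$. Its mixed entry must then vanish. This gives
$$\ell(E_1)=0,\qquad \ell(\Delta\Omega)+\langle G,E_2\Omega\rangle=0 .$$
The matrix $G^\top E_2$ is symmetric, so $\langle G,E_2\Omega\rangle=0$. Thus $\langle H,MV^\top\Omega\rangle=0$ for every $\Omega$, which means that $VMH$ is symmetric. Consequently $H=CV^\top$ for a $2\times2$ matrix $C$ such that $MC$ is symmetric.

Now $\ell(E_1)=0$ gives $C_{11}=C_{22}$, and $\ell(E_2)=2Q(E_2)=0$ gives $C_{21}=-C_{12}$. Symmetry of $MC$ then gives $C_{12}\operatorname{tr}M=0$. So $C=\lambda I$ for a scalar $\lambda$, that is,
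$$\gamma^2Av_1=\lambda v_1,\qquad \gamma^2Av_2=(\lambda-1)v_2 .$$
The first equation implies $\gamma^2=\lambda\|Zv_1\|^2=\lambda\gamma^2$, so $\lambda=1$. The second then says that $Av_2=0$, which contradicts $A\succ0$. ∎

Since $e$ is arbitrary, the coefficient vectors reachable within the nuclear norm ball and those reachable by rank-one attacks have the same convex hull. Hence a rank-one attack also maximizes every continuous quasi-convex function of the coefficients over this ball. Examples are any norm of $\beta-\beta_0$ and the squared error on a test set.

The theorem fails for two regressions that share a feature matrix. Take $X=I_2$, use the two coordinate vectors as responses, and try to decrease $\operatorname{tr}(X+\Delta)^{-1}$. A rank-one attack achieves a decrease of at most $\eta/(1+\eta)$, while $\Delta=\eta I_2/2$ achieves $\eta/(1+\eta/2)$.

### C. The budget needed to cause a given damage

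For $t>0$, let $\eta_N(t)$ be the infimum of $N(\Delta)$ over all $\Delta$ such that $X+\Delta$ has full column rank and $f(\Delta)\ge t$. Let $\eta_{\rm r}(t)$ be the same infimum over rank-one matrices. Assume $m\ge2$, and let
$$\kappa_N=2/N(J),$$
where $J$ has two singular values equal to one and the others equal to zero. For the Schatten $p$-norm, $\kappa_N=2^{1-1/p}$.

**Theorem 2.** *For every dataset and every $t>0$,*
$$\eta_N(t)\le\eta_{\rm r}(t)\le\kappa_N\,\eta_N(t).$$
*For every $N$ and all $n>m\ge2$, the factor $\kappa_N$ cannot be reduced.*

*Proof.* The first inequality is immediate, and sharpness is proved in Section IV-A.

We first check that $\eta_{\rm r}(t)\le\sigma_m$ (compare [1, Sec. III]). Choose a unit vector $d$ with $e^\top d\ne0$ and $y\notin X(d^\perp)$. These conditions exclude at most two hyperplanes, so $\|Xd\|$ can be arbitrarily close to $\sigma_m$. Let $c\neq0$ be the component of $y$ orthogonal to $X(d^\perp)$, and let $\Delta=(\theta c-Xd)d^\top$ with $\theta\ne0$. Then $X+\Delta$ has full column rank, and $\beta(\Delta)-d/\theta$ does not depend on $\theta$. As $\theta\to0$ with the sign of $e^\top d$, we get $f(\Delta)\to\infty$ and $\|\Delta\|\to\|Xd\|$.

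Now let $\Delta$ be any attack with $f(\Delta)\ge t$. We must show that $\eta_{\rm r}(t)\le\kappa_NN(\Delta)$, and we may assume $\kappa_NN(\Delta)<\sigma_m$. Let $\beta$ and $s$ be the resulting solution and residual. Let $P$ and $P'$ be the orthogonal projections onto $\operatorname{span}\{s,\Delta\beta\}$ and $\operatorname{span}\{\beta,\Delta^\top s\}$, and set $\Delta'=P\Delta P'$.

This matrix has rank at most two. Averaging it with the matrix obtained by exchanging its two leading singular values shows that $\frac12\|\Delta'\|_*N(J)\le N(\Delta')$. Hence
$$\|\Delta'\|_*\le\kappa_NN(\Delta')\le\kappa_NN(\Delta)<\sigma_m .$$
Also $\Delta'\beta=\Delta\beta$ and $\Delta'^\top s=\Delta^\top s$, so the normal equations give $\beta(\Delta')=\beta$. Theorem 1 now provides a rank-one attack with norm at most $\kappa_NN(\Delta)$ and damage at least $t$. ∎

For example, if no rank-one attack of norm $\eta$ can move a coefficient to zero or beyond, then no attack of Frobenius norm below $\eta/\sqrt2$ can do so. The same holds for spectral norm below $\eta/2$.

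## III. Attacking with the Same Budget

In this section, both attackers have the budget $\eta<\sigma_m$. We seek a comparison that stays valid as $\eta$ approaches $\sigma_m$.

### A. Reachable coefficient vectors

After rescaling $X$ and changing orthonormal bases, we may assume
$$\eta=1,\qquad X=\begin{bmatrix}\Sigma\\0\end{bmatrix},\qquad y=\begin{bmatrix}\Sigma\beta_0\\ r_0\end{bmatrix},\qquad B:=\Sigma^2\succ I,$$
with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$. Put $\rho=\|r_0\|$. We represent a coefficient vector $\beta$ by
$$x=\Sigma(\beta-\beta_0).$$
Let $\mathcal R_F$ be the set of all $x$ produced by attacks with $\|\Delta\|_F\le1$. Let $\mathcal R_{\rm r}$ be the subset produced by such attacks of rank at most one. Define
$$\Phi(x)=\|x\|^2-\|\beta_0+\Sigma^{-1}x\|^2,$$
$$\mathcal E=\{x:\Phi(x)\le0\},\qquad \mathcal S=\{x:x^\top(B-I)x\le\rho^2\}.$$
Both sets contain zero. They correspond to Stewart's two rank-one modifications [7].

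**Lemma 1.** *We have $\mathcal E\cup\mathcal S\subseteq\mathcal R_{\rm r}$. If $x\in\mathcal R_F\setminus(\mathcal E\cup\mathcal S)$, then there is a $T>0$ such that $g=x^\top(B+TI)^{-1}x$ satisfies*
$$\|x\|^2-Tg\le\|\beta\|^2, \tag{4}$$
$$T\big(\|x\|^2-(1+T)g\big)\le\rho^2. \tag{5}$$

**Lemma 2.** *Let $x\ne0$, $\nu\ne0$ and $T>0$, and put*
$$d=\frac{\Sigma\nu}{\|\Sigma\nu\|},\qquad g=\frac{(\nu^\top x)^2}{\nu^\top(B+TI)\nu}.$$
*If (4) and (5) hold with this $g$, then $x\in\mathcal R_F$. If in addition $\|x\|^2-Tg\le(d^\top\beta)^2$, then $x\in\mathcal R_{\rm r}$.*

The statements about $\mathcal R_F$ are reformulations of the backward error formulas in [8], [9], [11]. Both lemmas are proved in Appendix A.

### B. Decomposition into three rank-one attacks

Lemma 2 shows that a rank-one attacker needs one direction to serve two purposes. The direction must make $g$ large, and it must be aligned with $\beta$. The next lemma uses the direction of $\beta-\beta_0$, and compensates for the loss in $g$ by splitting off an element of $\mathcal S$.

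**Lemma 3.** *Let $x\ne0$, $T>0$ and $g=x^\top(B+TI)^{-1}x$. If (5) holds and*
$$\|x\|^2-Tg\le\|\beta\|^2-\|\beta_0\|^2, \tag{6}$$
*then $x\in\mathcal R_{\rm r}+\mathcal S$.*

*Proof.* Let $\nu=B^{-1}x$, and write
$$q:=(B+TI)^{-1}x=\alpha\nu+z,\qquad z\perp\nu .$$
Since $q_i=\nu_i\sigma_i^2/(\sigma_i^2+T)$, we have $1/(1+T)\le\alpha<1$. Put $\Gamma=z^\top(B+TI)z$. Using $(B+TI)\nu=x+T\nu$, we get $\Gamma=(1-\alpha)x^\top z$. Hence
$$T\,x^\top z\ge(1+T)\Gamma\ge0 .$$
We will show that $x'=x-Tz$ lies in $\mathcal R_{\rm r}$ and that $Tz$ lies in $\mathcal S$.

Since $T\|z\|^2\le\Gamma$,
$$\|x\|^2-\|x'\|^2=2Tx^\top z-T^2\|z\|^2\ge(1+T)\Gamma .$$
Also $\nu^\top x'=\nu^\top x>0$. Let $g'=(\nu^\top x')^2/\nu^\top(B+TI)\nu$. In the inner product defined by $B+TI$, the number $g$ is the squared norm of $q$, and $g'$ is the squared norm of its projection on $\nu$. Thus $g-g'\le\Gamma$. It follows that
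$$\|x'\|^2-Tg'\le\|x\|^2-Tg,\qquad \|x'\|^2-(1+T)g'\le\|x\|^2-(1+T)g .$$
Let $\delta=\beta-\beta_0=\Sigma\nu$, $d=\delta/\|\delta\|$ and $\beta'=\beta_0+\Sigma^{-1}x'$. Since $\nu^\top z=0$, we have $d^\top\beta'=d^\top\beta$. Moreover,
$$(d^\top\beta)^2\ge2\delta^\top\beta-\|\delta\|^2=\|\beta\|^2-\|\beta_0\|^2 .$$
By (5), (6) and Lemma 2, $x'\in\mathcal R_{\rm r}$.

Finally, $z^\top(B-I)\nu=x^\top z\ge0$, so $z^\top(B-I)z\le q^\top(B-I)q$. Therefore
$$T^2z^\top(B-I)z\le T\,q^\top(B-I)(B+TI)q=T\big(\|x\|^2-(1+T)g\big)\le\rho^2,$$
and $Tz\in\mathcal S$. ∎

It remains to gain the term $\|\beta_0\|^2$ that separates (4) from (6). We do this by splitting off an element of $\mathcal E$.

**Theorem 3.** *We have $\mathcal R_F\subseteq\mathcal R_{\rm r}+\mathcal E+\mathcal S$. Hence, whenever $\|\Delta\|_F\le\eta<\sigma_m$, there are $\Delta_1,\Delta_2,\Delta_3$, each of rank at most one and norm at most $\eta$, such that*
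$$\beta(\Delta)-\beta_0=\sum_{i=1}^3\big(\beta(\Delta_i)-\beta_0\big).$$

*Proof.* It suffices to treat $x\in\mathcal R_F\setminus(\mathcal E\cup\mathcal S)$. Take $T$ and $g$ from Lemma 1, and let $q=(B+TI)^{-1}x\ne0$. Let $\xi$ be a random variable that takes the value $\sigma_i^2$ with weight $q_i^2/\|q\|^2$, and let $\mu=\mathbb E\xi$. For $T_1\ge T$, define
$$a=\sqrt{\frac{T(\mu+T)}{T_1(\mu+T_1)}},\qquad x_1=a(B+T_1I)q,\qquad x_2=x-x_1,$$
and $g_1=x_1^\top(B+T_1I)^{-1}x_1$. This path has three properties.

First, the choice of $a$ gives
$$T_1g_1=a^2T_1(\mu+T_1)\|q\|^2=Tg. \tag{7}$$

Second,
$$T_1\big(\|x_1\|^2-(1+T_1)g_1\big)=a^2T_1\|q\|^2\,\mathbb E[(\xi-1)(\xi+T_1)]=Tg\Big(\mu-1+\frac{\operatorname{Var}\xi}{\mu+T_1}\Big)\le\rho^2. \tag{8}$$
The inequality holds because the expression is nonincreasing in $T_1$ and equals the left side of (5) at $T_1=T$.

Third,
$$x_1^\top(I-B^{-1})x_2\ge0. \tag{9}$$
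To see this, write the left side as $\|q\|^2\,\mathbb E[\phi(\xi)\psi(\xi)]$, where
$$\phi(\xi)=a(\xi+T_1)(1-1/\xi),\qquad \psi(\xi)=\xi+T-a(\xi+T_1).$$
Since $T/T_1\le(\mu+T)/(\mu+T_1)$, we have $a\le(\mu+T)/(\mu+T_1)\le1$. Thus $\psi$ is nondecreasing and $\mathbb E\psi(\xi)\ge0$. The function $\phi$ is positive and increasing on $(1,\infty)$. Chebyshev's inequality for nondecreasing functions gives $\mathbb E[\phi\psi]\ge\mathbb E\phi\,\mathbb E\psi\ge0$, which is (9).

At $T_1=T$, we have $x_2=0\in\mathcal E$. There are two cases.

**Case 1:** $x_2\in\mathcal E$ for all $T_1\ge T$. As $T_1\to\infty$, the vector $x_1$ tends to $x_\infty=\sqrt{T(\mu+T)}\,q$. By (8),
$$x_\infty^\top(B-I)x_\infty=Tg(\mu-1)\le\rho^2 .$$
Since $\mathcal E$ is closed, $x\in\mathcal S+\mathcal E$.

**Case 2:** $x_2\notin\mathcal E$ for some $T_1$. By continuity, we can choose $T_1$ so that $\Phi(x_2)=0$. Expanding the quadratic $\Phi$ gives
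$$\Phi(x)=\Phi(x_1)+\Phi(x_2)+2x_1^\top(I-B^{-1})x_2+\|\beta_0\|^2 .$$
By (9), (4) and (7),
$$\Phi(x_1)+\|\beta_0\|^2\le\Phi(x)\le Tg=T_1g_1 .$$
This is (6) for the pair $(x_1,T_1)$, and (8) is (5) for that pair. Lemma 3 gives $x_1\in\mathcal R_{\rm r}+\mathcal S$. As $x_2\in\mathcal E$, the inclusion follows.

The last assertion follows from $\mathcal E\cup\mathcal S\subseteq\mathcal R_{\rm r}$. ∎

### C. A threshold at the Frobenius norm

Write $D_p$ for $D_N$ when $N$ is the Schatten $p$-norm. Let $C_p$ be the supremum of $D_p(\eta)/D_{\rm r}(\eta)$ over all dimensions, all $X,y,e$, and all $0<\eta<\sigma_m$.

**Theorem 4.** *We have*
$$C_1=1,\qquad 2^{1-1/p}\le C_p\le3\ \ (1<p<2),\qquad 2\le C_2\le3,\qquad C_p=\infty\ \ (2<p\le\infty).$$

*Proof.* Theorem 1 gives $C_1=1$. For $p\le2$, the Schatten $p$-norm ball lies inside the Frobenius ball, so Theorem 3 gives $C_p\le3$. The lower bounds are proved in Section IV. ∎

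Thus the first-order ratio $2^{1-1/p}$ remains correct for budgets at every scale (Theorem 2), but it is wrong for damage when $p\ge2$.

## IV. Worst-Case Examples

In this section, $e_i$ denotes a coordinate vector of the appropriate dimension.

### A. Small budgets

Let $n>m\ge2$, $X=[I_m;0]$, $y=e_2+e_{m+1}$ and $e=e_1$. At $\Delta=0$, formula (1) gives $G=e_{m+1}e_1^\top-e_1e_2^\top$, whose two nonzero singular values equal one. Hence
$$D_{\rm r}(\eta)=\eta+O(\eta^2),\qquad f\big(\eta G/N(G)\big)=\kappa_N\eta+O(\eta^2).$$
Letting $\eta\to0$ proves the sharpness in Theorem 2 and the bound $C_p\ge2^{1-1/p}$.

### B. Datasets that resist every rank-one attack

For $0<\epsilon<1$, let $\eta=1$ and
$$X=\begin{bmatrix}\sqrt{1+\epsilon}&0\\0&\sqrt{1+\epsilon^2}\\0&0\end{bmatrix},\qquad y=\begin{bmatrix}1\\0\\\epsilon\end{bmatrix},\qquad e=-\sqrt{1+\epsilon}\;e_1. \tag{10}$$
The damage is $f=-e_1^\top X(\beta-\beta_0)$, which is the relative decrease of the first coefficient. We claim that
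$$D_{\rm r}(1)\le(1+\epsilon)/2. \tag{11}$$

Let $\Delta=cd^\top$ with $\|d\|=1$ and $\|c\|\le1$, and let $W=X(d^\perp)$. Choose the unit vector $\nu$ in the range of $X$ with $X^\top\nu=kd$ for some $k>0$. Then $\nu\perp W$ and
$$k^2-1=\epsilon^2+(\epsilon-\epsilon^2)\nu_1^2 .$$
Split $c=c_0+c_W$ with $c_W\in W$ and $c_0\perp W$. Put
$$L=k^2-\|c_0\|^2\ge k^2-1+\|c_W\|^2>0 .$$

The component of $(X+\Delta)d$ orthogonal to $W$ is $h=k\nu+c_0$. Therefore $\tau:=d^\top\beta=h^\top y/\|h\|^2$. Since $2k\,h^\top\nu=\|h\|^2+L$, the vector $Lh/\|h\|^2-k\nu$ has norm $\|c_0\|$. It lies in $W^\perp$, and the projection of $y$ on $W^\perp$ is $\nu_1\nu+\epsilon e_3$. Cauchy–Schwarz gives $(L\tau-k\nu_1)^2\le\|c_0\|^2(\nu_1^2+\epsilon^2)$, and hence
$$L\tau^2-2k\nu_1\tau+\nu_1^2\le\epsilon^2/L. \tag{12}$$

The residuals before and after the attack are both orthogonal to $W$. It follows that $X(\beta-\beta_0)=(k\tau-\nu_1)\nu-\tau c_W$. Using (12) and then maximizing over $\tau$, we obtain
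$$2f\le2\nu_1^2-2k\nu_1\tau+2|\tau|\,\|c_W\|\sqrt{1-\nu_1^2}\le\nu_1^2+\frac{\epsilon^2+\|c_W\|^2(1-\nu_1^2)}{L}.$$
The product $(k^2-1)(1-\nu_1^2+\epsilon)$ is concave in $\nu_1^2\in[0,1]$ and is at least $\epsilon^2$ at both endpoints. So the last fraction is at most $1-\nu_1^2+\epsilon$, which proves (11).

### C. A Frobenius attack with twice the damage

On the dataset (10), fix $0<b<1$ and take
$$x=\big(-b,\ \sqrt{1-b}/\epsilon\big)^\top,\qquad T=\frac{1+b}{2(1-b)}\,\epsilon^2,\qquad \nu=(B+TI)^{-1}x .$$
The number $g$ in Lemma 2 is then $x^\top(B+TI)^{-1}x$, and $\rho=\epsilon$. As $\epsilon\to0$,
$$\|x\|^2-Tg-\|\beta\|^2=\frac{b^2\sigma_1^2}{\sigma_1^2+T}-\frac{(1-b)^2}{\sigma_1^2}+\frac{1-b}{\epsilon^2}\cdot\frac{\sigma_2^2\epsilon^2-T}{\sigma_2^2(\sigma_2^2+T)}\longrightarrow\frac{b-1}2<0,$$
$$\frac{T}{\rho^2}\big(\|x\|^2-(1+T)g\big)=\frac{T}{\epsilon^2}\Big(\frac{b^2\epsilon}{\sigma_1^2+T}+\frac{1-b}{\sigma_2^2+T}\Big)\longrightarrow\frac{1+b}2<1 .$$
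By Lemma 2, $x\in\mathcal R_F$ for small $\epsilon$, so $D_2(1)\ge b$. Combining this with (11) and letting $b\to1$ gives $C_2\ge2$.

### D. Unbounded damage for $p>2$

We first set $\epsilon=0$ in (10), so that $X=[I_2;0]$ and $y=e_1$. Let $d_1=(1,1)^\top/\sqrt2$, $d_2=(1,-1)^\top/\sqrt2$ and $a_i=Xd_i$. For $0<\omega<\pi/2$, put
$$u_1=\cos\omega\,a_1+\sin\omega\,e_3,\qquad u_2=-\sin\omega\,a_1+\cos\omega\,e_3,$$
$$\Delta=-\cos\omega\,u_1d_1^\top-b\,u_2d_2^\top,\qquad b=(1-\cos^p\omega)^{1/p},$$
with $b=1$ if $p=\infty$. The Schatten $p$-norm of $\Delta$ is one, and
$$(X+\Delta)d_1=-\sin\omega\,u_2,\qquad (X+\Delta)d_2=a_2-b\,u_2 .$$
So $X+\Delta$ has full column rank, and its range has the orthonormal basis $a_2,u_2$. Projecting $y=(a_1+a_2)/\sqrt2$ on this basis gives
$$d_2^\top\beta=\frac1{\sqrt2},\qquad d_1^\top\beta=\frac1{\sqrt2}\Big(1-\frac b{\sin\omega}\Big).$$
The damage is therefore $b/(2\sin\omega)$. As $\omega\to0$, it has order $\omega^{2/p-1}$, which is unbounded when $p>2$.

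For fixed $\omega$, the damage of this $\Delta$ on the dataset (10) is continuous at $\epsilon=0$, because $X+\Delta$ has full column rank there. Hence $D_p(1)\to\infty$ as $\epsilon\to0$, while (11) continues to hold. This proves $C_p=\infty$.

## V. Conclusion

We have measured the cost of restricting a feature manipulation attack to rank one. Under a nuclear norm budget there is no cost. Under any unitarily invariant norm, the worst-case factor in the budget is exactly $\kappa_N$. At equal Schatten $p$-norm budgets, the factor in the damage is bounded if and only if $p\le2$.

We have not determined $C_p$ exactly for $1<p\le2$. For the Frobenius norm it lies between 2 and 3, and we leave open whether it equals 2.

## Appendix A: Proofs of Lemmas 1 and 2

Throughout, $r=y-X\beta=[-x;r_0]$. Since $\sigma_m>1$, an attack with $\|\Delta\|_F\le1$ produces $\beta$ exactly when $(X+\Delta)^\top(r-\Delta\beta)=0$.

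*Proof of Lemma 1.* The point $x=0$ is produced by $\Delta=0$, so let $x\ne0$. If $x\in\mathcal E$, take $\Delta=-[x;0]\beta^\top/\|\beta\|^2$. If $x\in\mathcal S$, then $\|X^\top r\|\le\|r\|$, and we take $\Delta=-rr^\top X/\|r\|^2$. In both cases $\Delta$ has rank one, has norm at most one, and produces $\beta$.

Now let $x\notin\mathcal E\cup\mathcal S$ be produced by an attack with $\|\Delta\|_F\le1$, and let $s=r-\Delta\beta$. If $s=0$, then $\|x\|\le\|r\|\le\|\beta\|$, contrary to $x\notin\mathcal E$. So we can put $u=s/\|s\|$, $P=I-uu^\top$ and $\theta=\|X^\top u\|$.

Since $\Delta^\top u=-X^\top u$, we have $\|P\Delta\|_F^2\le1-\theta^2$. Since $Pr=P\Delta\beta$,
$$\|Pr\|^2\le(1-\theta^2)\|\beta\|^2. \tag{13}$$
If $\beta=0$, then $r=s$ and $\theta\le1$, contrary to $x\notin\mathcal S$. Hence $T=\|r\|^2/\|\beta\|^2-1$ is defined, and it is positive because $x\notin\mathcal E$. By (13) and Cauchy–Schwarz,
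$$(T+\theta^2)\|\beta\|^2\le(u^\top r)^2\le(T+\theta^2)\,r^\top(XX^\top+TI)^{-1}r=(T+\theta^2)(g+\rho^2/T).$$
Substituting $\rho^2=(1+T)\|\beta\|^2-\|x\|^2$ gives (4). Multiplying (4) by $1+T$ and subtracting $\|x\|^2$ gives (5). ∎

*Proof of Lemma 2.* Since $B\succ0$, we can define $\tau>0$ by $\tau^2=\|x\|^2-Tg$. Condition (5) says that $T':=\|r\|^2/\tau^2-1\ge T$. Let
$$w=\frac{T\,\nu^\top x}{\nu^\top(B+TI)\nu}\,\nu,\qquad s=[-w;r_0].$$
Then $\|r-s\|^2+\|X^\top s\|^2/T=\tau^2$. In particular $s\ne0$, because $\|r\|>\tau$. Put $u=s/\|s\|$, $P=I-uu^\top$ and $\theta=\|X^\top u\|$. We have
$$\tau^2\ge\min_\lambda\Big(\|r-\lambda u\|^2+\frac{\lambda^2\theta^2}{T'}\Big)=\|r\|^2-\frac{T'(u^\top r)^2}{T'+\theta^2}.$$
Thus $(u^\top r)^2\ge(T'+\theta^2)\tau^2$, that is, $\|Pr\|^2\le(1-\theta^2)\tau^2$.

For a unit vector $v$ with $|v^\top\beta|\ge\tau$, define
$$\Delta=-uu^\top X+\frac{Pr\,v^\top}{v^\top\beta}.$$
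Then $\|\Delta\|_F^2=\theta^2+\|Pr\|^2/(v^\top\beta)^2\le1$. Also $r-\Delta\beta$ is a multiple of $u$, and $(X+\Delta)^\top u=0$. So $\Delta$ produces $\beta$.

Under (4) we may take $v=\beta/\|\beta\|$, which gives the form of modification used in [8]. Under the additional hypothesis we may take $v=d$. Since $X^\top u$ is a multiple of $d$, this $\Delta$ has rank at most one. ∎

## References

[1] F. Li, L. Lai, and S. Cui, "Optimal feature manipulation attacks against linear regression," arXiv:2003.00177, 2020.

[2] S. Mei and X. Zhu, "Using machine teaching to identify optimal training-set attacks on machine learners," in *Proc. AAAI*, 2015.

[3] M. Jagielski, A. Oprea, B. Biggio, C. Liu, C. Nita-Rotaru, and B. Li, "Manipulating machine learning: Poisoning attacks and countermeasures for regression learning," arXiv:1804.00308, 2018.

[4] F. Li, L. Lai, and S. Cui, "On the adversarial robustness of subspace learning," arXiv:1908.06210, 2019.

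[5] J. F. Grcar, "Nuclear norms of rank 2 matrices for spectral condition numbers of full rank linear least squares solutions," arXiv:1003.2733, 2010.

[6] M. Baboulin, J. Dongarra, S. Gratton, and J. Langou, "Computing the conditioning of the components of a linear least squares solution," arXiv:0710.0829, 2007.

[7] G. W. Stewart, "Research, development, and LINPACK," in *Mathematical Software III*, J. R. Rice, Ed. Academic Press, 1977.

[8] B. Waldén, R. Karlson, and J.-G. Sun, "Optimal backward perturbation bounds for the linear least squares problem," *Numer. Linear Algebra Appl.*, vol. 2, no. 3, pp. 271–286, 1995.

[9] S. Gratton, P. Jiránek, and D. Titley-Peloquin, "On the accuracy of the Karlson–Waldén estimate of the backward error for linear least squares problems," *SIAM J. Matrix Anal. Appl.*, vol. 33, no. 3, pp. 822–836, 2012.

[10] S. Gratton, P. Jiránek, and D. Titley-Peloquin, "Simple backward error bounds for linear least-squares problems," *Linear Algebra Appl.*, vol. 439, no. 1, pp. 78–89, 2013.

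[11] E. Hallman, "A variational equation and lower bound for the linear least-squares backward error," arXiv:2605.09211, 2026.
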